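\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\BRev}{\mathrm{BRev}}
\newcommand{\DRev}{\mathrm{DRev}}
\newcommand{\SRev}{\mathrm{SRev}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\prof}{\mathrm{prof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\eps}{\varepsilon}

\title{When Bayesian and Dominant-Strategy Revenues Coincide:\\
Identical Buyers with Arbitrary Bounded Independent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers $m\ge2$ items to $n\ge2$ additive buyers. All values are
independent and bounded, and the buyers are identically distributed. The
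distribution of each item is otherwise arbitrary. Let $\BRev\ge\DRev\ge\SRev$
be the optimal revenues of Bayesian auctions, dominant-strategy auctions, and
separate selling. \citet{zuo} showed that $\BRev=\DRev$ forces separate selling
to be optimal when $n\ge3$ and all values are i.i.d.\ on a finite support
containing $0$. In our setting we prove the following.
\begin{enumerate}
\item $\BRev=\DRev$ if and only if $\BRev=\SRev$. This happens exactly when at
most one item has a support point strictly between $0$ and its top value, or
pricing every item at its top value is optimal for a single buyer.
\item The equivalence is stable. For fixed $n,m$ and values in $[0,1]$, the
gain $\BRev-\SRev$ tends to zero with the gap $\BRev-\DRev$, uniformly over the
item distributions.
\item If every top value has positive probability, then
$\BRev-\SRev\le C\,(\BRev-\DRev)$ for an explicit $C$ that depends only on $n$
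and these probabilities. For finite supports, our results and a theorem of
\citet{mikami} show that the three revenues are all equal or all distinct.
\end{enumerate}
\end{abstract}

\section{Introduction}

With one item and independent buyers, dominant strategies cost the seller
nothing \citep{myerson}. We determine when the same is true with several items,
for identically distributed buyers with bounded independent values.

\paragraph{Earlier work}
\citet{yao} solved the case of two items with i.i.d.\ two-point values, and
found that $\BRev=\DRev$ exactly when separate selling is optimal. For such
values both optima are now explicit for any number of items; see \citet{llw}
and the references there. \citet[Theorem~4.1]{zuo} characterized $\BRev=\DRev$
on finite type spaces through dual solutions. From this he derived the
equivalence with separate selling for $n\ge3$ and i.i.d.\ values on a finite
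support containing $0$ (his Corollary~5.1). He proposed non-identical and
continuous distributions as the next cases.

Two recent papers are the closest to ours. For item-specific finite supports,
\citet{mikami} characterizes $\SRev=\DRev$ and $\SRev=\BRev$ by the one-buyer
condition in our abstract. His theorem does not decide whether
$\BRev=\DRev>\SRev$ can occur. \citet{yin} proves $\BRev>\DRev>\SRev$ for
values uniform on $[0,1]$, and finds the order of the gap in that market.

We rule out $\BRev=\DRev>\SRev$ for all bounded item distributions. Compared
with Zuo's result, we allow two buyers, supports that omit $0$, different
distributions for different items, and any mixture of discrete, continuous and
singular parts. We also bound the gain from joint selling in terms of the gap.

\paragraph{Techniques}
We take two ideas from \citet{zuo}. One is to test a dominant-strategy auction
against Bayesian virtual values. The other is to switch items off by giving the
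rivals top values for them. We do not use his Lemma~5.3, whose proof is omitted
there. Our duality lemma is an approximate form of known strong duality
\citep{cdw,kstz}, and the slicing of menus is as in \citet{hn}. The passage to
the one-buyer condition adapts arguments of \citet{mikami}, as indicated below.

Two steps are new. The first is a convexity argument (Lemma~\ref{lem:restrict}).
It bounds the revenue of an auction in which some values are artificially
raised, however the virtual values of the other items react. This removes the
need for a third buyer and for the value $0$. The second is a differential
inequality for nearly optimal menus (Lemma~\ref{lem:tail}), which removes the
need for an atom at the top.

\paragraph{Roadmap}
Section~\ref{sec:notation} fixes the model, and Section~\ref{sec:dual} develops
the dual tools. Section~\ref{sec:charac} proves the characterization and its
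stability. Section~\ref{sec:finite} gives the linear bound. Three lemmas are
proved in Section~\ref{sec:missing}, and Section~\ref{sec:future} discusses the
assumptions.

\section{Notations}\label{sec:notation}

Subscripts refer to buyers and superscripts to items. There are $n\ge2$ buyers
with additive values and quasi-linear utilities. The $nm$ values are
independent, and $v_i^j$ has distribution $F^j$ with compact support $\V^j$.
After a common rescaling, $\V^j\subseteq[0,1]$. For $S\subseteq[m]$ let
$\V^S=\prod_{j\in S}\V^j$ and $\mu^S=\bigotimes_{j\in S}F^j$. We write $-S$ for
the complement of $S$, and drop the superscript when $S=[m]$. Put
\[
h^j=\max\V^j,\qquad \tau^j=\Pr[v^j=h^j],\qquad D^j(t)=\Pr[v^j\ge t].
\]
Item $j$ is \emph{nontrivial} if $\V^j$ contains a point of $(0,h^j)$.

The quantile function $w^j(\theta)=\max\{t\in\V^j:D^j(t)\ge\theta\}$ is
nonincreasing on $(0,1]$. It carries the uniform distribution to $F^j$, and
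\begin{equation}\label{eq:quantile}
\Pr[v^j>w^j(\theta)]\le\theta\le\Pr[v^j\ge w^j(\theta)].
\end{equation}

\subsection{Menus}

A \emph{menu on $S$} is a bounded Borel map
$M=(x,p):\V^S\to[0,1]^S\times\R$ such that
\[
u(v):=v\cdot x(v)-p(v)\ \ge\ \max\{0,\ v\cdot x(v')-p(v')\}
\qquad\text{for all }v,v'\in\V^S.
\]
When $S$ is not mentioned, it is $[m]$. Averages of menus are menus.

Negative payments are allowed only for convenience. If $\underline v$ is the
coordinatewise lowest type, then $u\ge u(\underline v)$. Adding
$u(\underline v)$ to all payments therefore gives a menu, and its payments lie
in $[0,m]$. They are nonnegative because $\underline v$ now has utility zero
and does not gain by deviating.

For a vector of production costs $c\in\R_+^m$, the \emph{profit} of a menu on
$S$ is
\[
\prof(M;c)=\E\Big[p-\sum_{j\in S}c^jx^j\Big].
\]
Let $\Pi(c)$ be the supremum of the profit over menus on $[m]$. Thus $\Pi(0)$
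is the optimal revenue from one buyer.

For a menu $M$ on $[m]$ and $z\in\V^{-S}$, the \emph{slice} $M|_z$ is the menu
on $S$ given by
\[
s\mapsto\big(x^S(s,z),\ p(s,z)-z\cdot x^{-S}(s,z)\big).
\]
Since the items are independent,
\begin{equation}\label{eq:slice}
\prof(M;c)=\E_{z\sim\mu^{-S}}\,\prof(M|_z;c)
+\sum_{k\notin S}\E\big[(v^k-c^k)x^k\big].
\end{equation}

\subsection{Bayesian and Dominant-Strategy Implementation}

An \emph{auction} consists of bounded Borel maps
$(x_i,p_i):\V^n\to[0,1]^m\times\R$ with $\sum_ix_i^j\le1$ for every $j$. Its
revenue is $\E\sum_ip_i$.

It is a \emph{dominant-strategy auction} (DSIC and ex-post IR) if
$M_i(\bv_{-i}):=(x_i,p_i)(\cdot,\bv_{-i})$ is a menu for all $i$ and
$\bv_{-i}$. It is a \emph{Bayesian auction} (BIC and interim IR) if
$\E_{\bv_{-i}}M_i(\bv_{-i})$ is a menu for all $i$. The suprema of revenue over
the two classes are $\DRev$ and $\BRev$.\footnote{The shift by
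$u(\underline v)$ shows that requiring nonnegative payments changes neither
number. It also shows that $\DRev$ is unchanged if ex-post IR is weakened to
interim IR.} We write $\DRev(S)$ and $\BRev(S)$ when only the items in $S$ are
present.

\subsection{Separate Selling}

Let $\SRev=\sum_j\DRev(\{j\})$. For one buyer and one item with cost $c\ge0$,
the best posted price earns $\pi^j(c)=\max_{t\ge c}(t-c)D^j(t)$. The maximum is
attained by upper semicontinuity.

Let $P^j$ be the least nondecreasing concave function on $[0,1]$ that dominates
the revenue curve $\theta\mapsto\theta w^j(\theta)$, taken to be $0$ at $0$. It
is continuous, $P^j(0)=0$, and
\begin{equation}\label{eq:hull}
P^j(\theta)\le\pi^j(c)+c\theta\qquad\text{for all }c\ge0,
\end{equation}
because the right side is one such dominating function. We use Myerson's
theorem for general distributions \citep{myerson,ms}, in its revenue-curve
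form:
\begin{equation}\label{eq:myerson}
\BRev(\{j\})=\DRev(\{j\})=\int_0^1P^j(\theta)\kappa(\theta)\,d\theta,
\qquad \kappa(\theta)=n(n-1)(1-\theta)^{n-2}.
\end{equation}

\section{Duality and Virtual Values}\label{sec:dual}

\subsection{Virtual Values}

We work with approximate dual solutions, so that no optimum has to be attained.

\begin{lemma}[Virtual Values]\label{lem:dual}
For every $\eps>0$ there is a bounded Borel function $\varphi:\V\to\R_+^m$ such
that
\begin{gather}
\E[p]\le\E[\varphi\cdot x]+\eps\quad\text{for every menu }(x,p),\label{eq:V1}\\
\sum_j\Phi^j\le\BRev+\eps,\quad\text{where }
\Phi^j=\E\max_i\varphi^j(v_i).\label{eq:V2}
\end{gather}
\end{lemma}

The proof is in Section~\ref{sec:missing}. Fix $\eps$ and such a $\varphi$. A
menu on $S$ is also a menu on $[m]$ that ignores the other items. Applying
\eqref{eq:V1} to each buyer's interim menu gives
\begin{equation}\label{eq:weak}
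\BRev(S)\le\sum_{j\in S}\Phi^j+n\eps.
\end{equation}
Define
\[
G^j(t)=\E(\varphi^j-t)^+,\qquad \Gamma^S(c)=\eps+\sum_{j\in S}G^j(c^j).
\]
By \eqref{eq:V1}, every menu $M$ on $S$ has a nonnegative \emph{shortfall}
\begin{equation}\label{eq:short}
R(M;c):=\Gamma^S(c)-\prof(M;c)\ge0.
\end{equation}

\subsection{Complementary Slackness}

Fix also a dominant-strategy auction with revenue $\Rev\ge\DRev-\eps$. By
averaging over permutations of the buyers, we take it to be symmetric. Put
\[
\Delta=\BRev-\DRev+(n+2)\eps.
\]
The opportunity cost of giving item $j$ to buyer $i$ is
$c_i^j=\max_{l\ne i}\varphi^j(v_l)$. Let $R_i=R(M_i(\bv_{-i});c_i)$, which is a
function of $\bv_{-i}$. Let $\varphi^j_{(1)}\ge\varphi^j_{(2)}$ be the two
largest of the $n$ numbers $\varphi^j(v_i)$, and set
\[
W^j=\varphi^j_{(1)}-\sum_i\varphi^j(v_i)x_i^j,\qquad
W=\sum_jW^j,\qquad
B^j=\sum_ic_i^jx_i^j-\varphi^j_{(2)}.
\]
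When $\Delta$ is small, the next lemma shows that the menu a buyer faces is, on
average, nearly optimal for a monopolist with costs $c_i$.

\begin{lemma}[Slackness]\label{lem:cs}
At every profile, $|B^j|\le W^j$. Moreover $\E W\le\Delta$ and
$n\,\E R_1\le2\Delta$.
\end{lemma}

\begin{proof}
Let buyer $i^*$ have the largest virtual value for item $j$. Let
$e=1-\sum_ix_i^j$ and
$d=(\varphi^j_{(1)}-\varphi^j_{(2)})\sum_{i\ne i^*}x_i^j$. Then
$B^j=d-\varphi^j_{(2)}e$ and $W^j\ge d+\varphi^j_{(1)}e$, so $|B^j|\le W^j$.

By \eqref{eq:V2}, $n\eps+\sum_j\Phi^j-\Rev\le\Delta$. By \eqref{eq:V1},
$\Rev\le n\eps+\sum_j\Phi^j-\E W$. Hence $\E W\le\Delta$.

Since $v_i$ is independent of $c_i$,
\[
\sum_i\E G^j(c_i^j)=\E\sum_i(\varphi^j(v_i)-c_i^j)^+
=\E\big[\varphi^j_{(1)}-\varphi^j_{(2)}\big].
\]
Therefore $\sum_i\E R_i=n\eps+\sum_j\Phi^j-\Rev+\sum_j\E B^j\le2\Delta$. The
terms $\E R_i$ are equal by symmetry.
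\end{proof}

\subsection{Restricting to Fewer Items}

Let $S\subseteq[m]$ and let $\nu$ be any distribution on $\V^{-S}$. Write
$\E_\nu$ and $\Pr_\nu$ when the types $v_i=(s_i,z_i)$ are drawn independently
from $\mu^S\otimes\nu$. The quantities $\varphi$, $G^j$ and $\Phi^j$ remain
those of the true prior. The shortfall of buyer $i$'s slice is
\[
L_i=R\big(M_i(\bv_{-i})|_{z_i};\,c_i\big).
\]

\begin{lemma}[Restriction]\label{lem:restrict}
$\DRev(S)\ge\sum_{j\in S}\Phi^j-n\,\E_\nu L_1-\E_\nu W$.
\end{lemma}

\begin{proof}
Sell the items in $S$ as follows. Given reports $s_i$, draw the $z_i$
independently from $\nu$ and run the fixed auction on the types $(s_i,z_i)$.
Give buyer $i$ the allocation $x_i^S$ and charge $p_i-z_i\cdot x_i^{-S}$. Each
buyer faces an average of slices, so this is a dominant-strategy auction. Its
revenue is
\[
\sum_i\E_\nu\Big[\Gamma^S(c_i)-L_i+\sum_{j\in S}c_i^jx_i^j\Big]
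=n\eps-n\,\E_\nu L_1+\sum_{j\in S}
\E_\nu\Big[\sum_iG^j(c_i^j)+\varphi^j_{(2)}+B^j\Big].
\]
Fix $j\in S$. Let $\alpha$ and $\beta$ be the distribution functions of
$\varphi^j$ under $\mu$ and under $\mu^S\otimes\nu$, respectively. Then
$G^j(t)=\int_t^\infty(1-\alpha)$, and $c_i^j$ has distribution function
$\beta^{n-1}$ under $\Pr_\nu$. Thus
\begin{align*}
\E_\nu\Big[\sum_iG^j(c_i^j)+\varphi^j_{(2)}\Big]
&=\int_0^\infty\Big[n\beta^{n-1}(1-\alpha)+1-\beta^n-n\beta^{n-1}(1-\beta)\Big]\\
&=\int_0^\infty\Big[1-\beta^n-n\beta^{n-1}(\alpha-\beta)\Big]
\ \ge\ \int_0^\infty(1-\alpha^n)=\Phi^j.
\end{align*}
The inequality holds because $y\mapsto y^n$ lies above its tangent at $\beta$.
Finally, $\sum_{j\in S}B^j\ge-W$.
\end{proof}

We will choose $\nu$ with $\nu\le\mu^{-S}/a$ for some $a>0$. In that case
Lemma~\ref{lem:cs} gives
\begin{equation}\label{eq:change}
n\,\E_\nu R_1\le2\Delta/a^{n-1},\qquad \E_\nu W\le\Delta/a^n.
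\end{equation}

\section{Characterization}\label{sec:charac}

\begin{theorem}\label{thm:main}
Let $n,m\ge2$. For identically distributed buyers with bounded independent
values, the following are equivalent.
\begin{itemize}
\item[(i)] $\BRev=\DRev$.
\item[(ii)] $\BRev=\SRev$.
\item[(iii)] For one buyer, item pricing is optimal at all costs:
$\Pi(c)=\sum_j\pi^j(c^j)$ for every $c\in\R_+^m$.
\item[(iv)] At most one item is nontrivial, or $\Pi(0)=\sum_jh^j\tau^j$.
\end{itemize}
\end{theorem}

For finite supports with at least two nontrivial items,
(ii)$\Leftrightarrow$(iv) is due to \citet{mikami}. Conditions (iii) and (iv)
do not involve $n$, so equality for one $n\ge2$ gives equality for all of them.

\begin{corollary}\label{cor:strict}
In the setting of Theorem~\ref{thm:main}, suppose that at least two items are
nontrivial and that some item has no atom at its top value. Then $\BRev>\DRev$.
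\end{corollary}

Indeed, an item with $\tau^k=0$ has $\pi^k(0)>0=h^k\tau^k$. Hence
$\Pi(0)\ge\sum_j\pi^j(0)>\sum_jh^j\tau^j$, and (iv) fails.

The main implication is (i)$\Rightarrow$(ii), which we prove in a uniform form.
Fix $n\ge2$. Let $\omega_m(\eta)$ be the supremum of $\BRev-\SRev$ over all
distributions $F^1,\dots,F^m$ on $[0,1]$ for which $\BRev-\DRev\le\eta$.

\begin{theorem}[Stability]\label{thm:stable}
For every $m$, $\omega_m(\eta)\to0$ as $\eta\to0$. More precisely,
$\omega_1=0$, and for $m\ge2$ and every integer $N\ge5$,
\[
\omega_m(\eta)\le2\,\omega_{m-1}(6n/N)+12n/N
\qquad\text{whenever }\eta<\exp(-2nN^{n+3}).
\]
\end{theorem}

\subsection{Deleting One Item}

We keep the objects fixed in Section~\ref{sec:dual}.

\begin{lemma}[Deletion]\label{lem:delete}
Let $N\ge5$ be an integer and suppose $\Delta\le\exp(-2nN^{n+3})$. Then for
every item $k$,
\[
\DRev([m]\setminus\{k\})\ge\sum_{j\ne k}\Phi^j-6n/N.
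\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By \eqref{eq:myerson}, $\omega_1=0$. Let $m\ge2$ and
$\BRev-\DRev\le\eta<\exp(-2nN^{n+3})$. Lemma~\ref{lem:delete} applies for all
small $\eps$. Write $S_k=[m]\setminus\{k\}$. Combining the lemma with
\eqref{eq:weak} and letting $\eps\to0$, we obtain
\[
\BRev(S_k)-\DRev(S_k)\le\frac{6n}N,\qquad
(m-1)\BRev\le\sum_k\DRev(S_k)+\frac{6nm}N.
\]
By the first inequality,
$\DRev(S_k)\le\sum_{j\ne k}\DRev(\{j\})+\omega_{m-1}(6n/N)$. The second then
gives
\[
\BRev-\SRev\le\frac m{m-1}\Big(\omega_{m-1}(6n/N)+\frac{6n}N\Big).
\]
This proves the recursion. The limit follows by induction on $m$.
\end{proof}

To prove Lemma~\ref{lem:delete} we need a distribution $\nu$ for item $k$ under
which slices have small shortfall. The following one-buyer lemma, proved in
Section~\ref{sec:missing}, provides it.

\begin{lemma}[Upper Tails]\label{lem:tail}
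Let $M=(x,p)$ be a menu on $[m]$, let $c\in\R_+^m$, and put $R=R(M;c)$. Fix an
item $k$, and write $S=[m]\setminus\{k\}$, $w=w^k$,
\[
X(\theta)=\E_{s\sim\mu^S}\,x^k(s,w(\theta)),\qquad
L(\theta)=R(M|_{w(\theta)};c).
\]
Then for all $0<a<b\le1$,
\begin{gather}
\int_0^bL(\theta)\,d\theta\le R+\int_0^b(w(\theta)-c^k)^+\,d\theta,
\label{eq:tailA}\\
\int_a^b(w(\theta)-c^k)(1-X(\theta))\,\frac{d\theta}\theta\le1+\frac Ra.
\label{eq:tailB}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
Put $S=[m]\setminus\{k\}$, $w=w^k$, $\delta=1/N$ and $\Lambda=N^{n+2}$.

\emph{Step 1: the choice of $\nu$.}
The $N+1$ numbers $w(e^{-r\Lambda})$, $r=1,\dots,N+1$, are nondecreasing in $r$
and lie in $[0,1]$. So two consecutive ones differ by at most $\delta$. This
gives $a<b$ with $\ln(b/a)=\Lambda$ and $a\ge e^{-(N+1)\Lambda}$ such that
\[
t\le w\le t+\delta\quad\text{on }[a,b],\qquad\text{where }t=w(b).
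\]
Since $2nN^{n+3}\ge n(N+1)\Lambda+\ln N$, we have $\Delta/a^n\le\delta$.

Draw $\theta\in(0,b)$ with the probability density
\[
g(\theta)=\frac1{(\Lambda+1)\max\{\theta,a\}},
\]
and let $\nu$ be the law of $w(\theta)$. The event $\theta<a$ has probability
$1/(\Lambda+1)\le\delta$. Since $g\le1/a$, we have $\nu\le F^k/a$. Thus
\eqref{eq:change} and $n\ge2$ give
\begin{equation}\label{eq:small}
\E_\nu R_1/a\le\delta,\qquad \E_\nu W\le\delta.
\end{equation}

\emph{Step 2: the virtual value of item $k$ is rarely much below $t$.}
Let $T=\{v:\varphi^k(v)\le t-\delta\}$ and $\sigma=\Pr_\nu[v_1\in T]$. Fix
$v_2,\dots,v_n\in T$. Then $w-c_1^k\ge\delta$ on $[a,b]$. Applying
\eqref{eq:tailB} to the menu $M_1(\bv_{-1})$ and the costs $c_1$ gives
\[
\E_\nu\big[1-x_1^k\,\big|\,\bv_{-1}\big]
\le\frac{1+(1+R_1/a)/\delta}{\Lambda+1}
\le\delta^{n+1}\Big(2+\frac{R_1}a\Big).
\]
On the other hand, conditional on all $n$ types lying in $T$, symmetry gives
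buyer $1$ an expected share of at most $1/n\le1/2$ of item $k$. Using
\eqref{eq:small} and $N\ge5$, we get
\[
\frac{\sigma^n}2
\le\E_\nu\big[(1-x_1^k)\,\mathbf 1\{v_2,\dots,v_n\in T\}\big]
\le\delta^{n+1}(2+\delta)\le\frac{\delta^n}2.
\]
So $\sigma\le\delta$. Since $c_1^k\ge\varphi^k(v_2)\ge0$ and $t\le1$,
\begin{equation}\label{eq:cost}
\E_\nu(t-c_1^k)^+\le\delta+\sigma\le2\delta.
\end{equation}

\emph{Step 3: the slices have small shortfall.}
The density $g$ is nonincreasing and at most $1/a$. It is therefore a mixture
of indicators of intervals $(0,b')$, with total weight at most $1/a$.
Integrating \eqref{eq:tailA} over this mixture gives, for every $\bv_{-1}$,
\[
\E_\nu[L_1\mid\bv_{-1}]\le\frac{R_1}a+\int_0^b g\,(w-c_1^k)^+
\le\frac{R_1}a+(t-c_1^k)^++2\delta.
\]
The last step uses $\int_0^b g\,(w-t)^+\le\delta+1/(\Lambda+1)$. By
\eqref{eq:small} and \eqref{eq:cost}, $\E_\nu L_1\le5\delta$.
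Lemma~\ref{lem:restrict} now gives
$\DRev(S)\ge\sum_{j\ne k}\Phi^j-(5n+1)\delta$.
\end{proof}

\subsection{Reduction to One Buyer}

We need a test for the profitability of a bundle discount. The next lemma
extends the deviation in \citet[Proposition~4.2]{mikami} to positive costs and
to prices below the top. Perturbations of this kind go back to \citet{mmw}. The
proof is in Section~\ref{sec:missing}.

\begin{lemma}[Bundle Discount]\label{lem:bundle}
Let $j\ne k$ and $c\in\R_+^m$. For $e\in\{j,k\}$ let $c^e<a^e<b^e$, where $b^e$
is an optimal posted price at cost $c^e$ and $D^e(b^e)>0$. Put
\[
\rho^e=\frac{(a^e-c^e)\,(D^e(a^e)-D^e(b^e))}{(b^e-a^e)\,D^e(b^e)}.
\]
If $\rho^j+\rho^k>1$, then $\Pi(c)>\sum_{l\in[m]}\pi^l(c^l)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:stable} gives (i)$\Rightarrow$(ii). The converse follows from
$\SRev\le\DRev\le\BRev$.

\medskip\noindent
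(ii)$\Rightarrow$(iii):
Take $\varphi$ from Lemma~\ref{lem:dual}, along a sequence $\eps\to0$. Let
$Q^j(\theta)$ be the integral over $(0,\theta)$ of the nonincreasing
rearrangement of $\varphi^j$. Then $Q^j$ is nondecreasing and concave,
$Q^j(0)=0$, and
\[
Q^j(\theta)=\min_{t\ge0}\big(G^j(t)+t\theta\big),\qquad
G^j(t)=\max_{\theta\in[0,1]}\big(Q^j(\theta)-t\theta\big),\qquad
\Phi^j=\int_0^1Q^j\kappa.
\]
Applied to a posted price, \eqref{eq:short} gives $\pi^j\le G^j+\eps$. By
\eqref{eq:hull}, it follows that $P^j\le Q^j+\eps$. By \eqref{eq:myerson},
\eqref{eq:V2} and (ii),
\[
\sum_j\int_0^1(Q^j+\eps-P^j)\,\kappa
=\sum_j\Phi^j+mn\eps-\SRev\le(mn+1)\eps.
\]
The integrands are nonnegative and $\kappa>0$ on $[0,1)$, so $Q^j\to P^j$ in
measure. Since $Q^j$ is monotone and $P^j$ is continuous, the convergence is
pointwise on $[0,1)$. It also holds at $1$, because
$Q^j(\theta)\le Q^j(1)\le Q^j(\theta)/\theta$. Monotonicity then makes it
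uniform. Hence, for $t\ge0$,
\[
G^j(t)\to\max_\theta\big(P^j(\theta)-t\theta\big)\le\pi^j(t).
\]
As $\Pi(c)\le\eps+\sum_jG^j(c^j)$, we obtain $\Pi(c)\le\sum_j\pi^j(c^j)$. Item
pricing attains this bound.

\medskip\noindent
(iii)$\Rightarrow$(iv):
Assume that at least two items are nontrivial. By (iii) at $c=0$, it suffices
to show $\pi^j(0)=h^j\tau^j$ for all $j$. Suppose $\pi^j(0)>h^j\tau^j$, and
choose a nontrivial item $k\ne j$. We will make $\rho^k$ positive and $\rho^j$
arbitrarily close to $1$. Lemma~\ref{lem:bundle} then contradicts (iii).

For item $k$, take $t\in\V^k\cap(0,h^k)$, so that $\pi^k(t)>0$. Choose
$c^k\in[0,t)$ with $t-c^k<\pi^k(t)$, and let $b^k$ be an optimal price at this
cost. Then $b^k-c^k\ge\pi^k(c^k)\ge\pi^k(t)$, so $b^k>t$. Also $D^k(b^k)>0$.
For any $a^k\in(c^k,t)$, the open interval $(a^k,b^k)$ meets the support. Hence
$\rho^k>0$.

For item $j$ we drop the superscript. Let $t_0$ be an optimal price at cost
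$0$. By assumption $t_0<h$. Fix $\bar c\in(t_0,h)$ and an optimal price
$\bar t$ at cost $\bar c$. Then $\pi(\bar c)>0$, $\bar t>t_0$ and
$D(\bar t)>0$. For a large integer $K$, put $c_l=l\bar c/K$ and let $t_l$ be an
optimal price at cost $c_l$, with $t_K=\bar t$. Optimality of $t_l$ and
$t_{l-1}$ gives
\[
0\le\ell_l:=\pi(c_l)-(t_{l-1}-c_l)D(t_{l-1})
\le\frac{\bar c}K\big(D(t_{l-1})-D(t_l)\big).
\]
So $D(t_l)\ge D(\bar t)$ for all $l$, and $\sum_l\ell_l\le1/K$. The increments
$t_l-t_{l-1}$ sum to $\bar t-t_0$. Hence for some $l$,
\[
t_l>t_{l-1}\qquad\text{and}\qquad
\ell_l\le\frac{t_l-t_{l-1}}{K(\bar t-t_0)}.
\]
For large $K$ we have $\ell_l\le1/K<\pi(\bar c)\le\pi(c_l)$, which forces
$t_{l-1}>c_l$. With $(c^j,a^j,b^j)=(c_l,t_{l-1},t_l)$,
\[
\rho^j=1-\frac{\ell_l}{(t_l-t_{l-1})D(t_l)}
\ge1-\frac1{K(\bar t-t_0)D(\bar t)}.
\]
The right side tends to $1$ as $K\to\infty$.

\medskip\noindent
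(iv)$\Rightarrow$(ii):
First suppose that no item other than $j$ is nontrivial. Given a Bayesian
auction, apply the construction in the proof of Lemma~\ref{lem:restrict} with
$S=\{j\}$ and $\nu=\mu^{-S}$. Each new interim rule is an average of slices of
the old interim menu, so the result is a Bayesian auction for item $j$. The
revenue falls by at most $\sum_{k\ne j}\E\max_iv_i^k$. Since
$\V^k\subseteq\{0,h^k\}$, selling each item $k\ne j$ at price $h^k$ earns
exactly this amount. By \eqref{eq:myerson}, $\BRev\le\SRev$.

Now suppose $\Pi(0)=\sum_jh^j\tau^j$. We follow \citet[Lemma~3.3]{mikami}. In
any menu $(x,p)$, whenever $v^j=h^j$, raise $x^j(v)$ to $1$ and charge $h^j$
per added unit. Truthful utilities are unchanged and no deviation improves, so
this is again a menu. Its revenue is at most $\sum_jh^j\tau^j$, which
rearranges to
\[
\E[p]\le\sum_jh^j\,\E\big[x^j\mathbf 1\{v^j=h^j\}\big].
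\]
Summing over the interim menus of a Bayesian auction gives
$\BRev\le\sum_jh^j(1-(1-\tau^j)^n)$. Selling each item at its top value earns
this amount.
\end{proof}

\section{The Finite-Support Setting}\label{sec:finite}

For finite supports we recover the whole conclusion of
\citet[Corollary~5.1]{zuo}, now for two or more buyers and arbitrary
item-specific supports.

\begin{corollary}\label{cor:finite}
For $n\ge2$ identically distributed buyers with independent, finitely supported
values, either $\BRev=\DRev=\SRev$ or $\BRev>\DRev>\SRev$.
\end{corollary}

\begin{proof}
If at most one item is nontrivial, or if $\BRev=\DRev$, then all three revenues
are equal by Theorem~\ref{thm:main}. An item with a one-point support adds its
value to each revenue, so such items may be removed.
\citet[Theorem~3.2]{mikami} proves that $\DRev=\SRev$ implies $\BRev=\SRev$
when $n\ge2$, all supports are finite with at least two points, and at least
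two items are nontrivial. This covers the remaining case.
\end{proof}

In this setting the stability bound can be made linear. Only the atoms at the
top values are needed.

\begin{theorem}\label{thm:linear}
For $n\ge2$ identically distributed buyers with bounded independent values,
suppose that $\tau^k>0$ for every item $k$. Then
\[
\BRev-\SRev\ \le\
3\Big(\sum_{j}\prod_{k\ne j}(\tau^k)^{-n}\Big)\,(\BRev-\DRev).
\]
\end{theorem}

\begin{proof}
Use the objects of Section~\ref{sec:dual}. Fix $j$, let $S=\{j\}$, and let
$\nu$ be the point mass at $h^{-j}=(h^k)_{k\ne j}$. Then $\nu\le\mu^{-S}/a$ for
$a=\prod_{k\ne j}\tau^k$. Shortfalls are nonnegative and
$\Gamma^S\le\Gamma^{[m]}$. So \eqref{eq:slice} gives, for every menu $M$ and
cost vector $c$,
\[
a\,R(M|_{h^{-j}};c)\le\E_{z\sim\mu^{-S}}R(M|_z;c)
\le R(M;c)+\sum_{k\ne j}(h^k-c^k)^+.
\]
Consider the menu that sells item $k$ at price $h^k$ exactly to the types with
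$v^k=h^k>\varphi^k(v)$, and sells nothing else. Applying \eqref{eq:V1} to it
gives
\[
\E\big[(h^k-\varphi^k)^+\mathbf 1\{v^k=h^k\}\big]\le\eps.
\]
Since $c_1^k\ge\varphi^k(v_2)$, it follows that
$\E_\nu(h^k-c_1^k)^+\le\eps/a$ for $k\ne j$. Together with \eqref{eq:change},
this yields $n\,\E_\nu L_1\le2\Delta/a^n+nm\eps/a^2$. By
Lemma~\ref{lem:restrict},
\[
\DRev(\{j\})\ge\Phi^j-3\Delta/a^n-nm\eps/a^2.
\]
Sum over $j$, use \eqref{eq:weak}, and let $\eps\to0$.
\end{proof}

Some dependence on the top probabilities is necessary. Let $n=m=2$, and let
each value be $1$ with probability $\tau\in(0,1)$ and $\tau$ otherwise. The
formulas in the Main Theorem of \citet{yao} give
\[
\frac{\BRev-\SRev}{\BRev-\DRev}=\frac2\tau-1.
\]
In particular, the modulus in Theorem~\ref{thm:stable} cannot be linear in
general.

\section{Missing Proofs}\label{sec:missing}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
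Let $\mathcal T$ be the convex set of triples $(x,p,y)$ such that $(x/2,p/2)$
is a menu with nonnegative payments and $y$ is a feasible Borel allocation rule
on $\V^n$ that is symmetric in the buyers. Let $\bar y$ be the common interim
allocation of $y$. For a positive integer $K$, define
\[
\Omega_K=\sup_{\mathcal T}\ n\big(\E[p]-K\,\E\|x-\bar y\|_1\big).
\]
These numbers are nonnegative and nonincreasing in $K$. Let $\Omega$ be their
limit.

We first show $\Omega\le\BRev$. For each $K$ choose a triple with value at
least $\Omega_K-1/K$. Since $0\le p\le2m$, it satisfies
\[
n\,\E[p]\ge\Omega-1/K,\qquad \E\|x-\bar y\|_1\le(2m+1)/K.
\]
The triples are uniformly bounded, so a subsequence converges weakly in $L^2$.
By Mazur's lemma, suitable convex combinations of its tails converge in $L^2$,
and along a further subsequence almost everywhere. Call the limit $(x,p,y)$,
and set $y=0$ at profiles where convergence fails. Then $y$ is feasible and
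symmetric, and $n\,\E[p]\ge\Omega$. There is a Borel set $\V_0$ of full measure
on which $x=\bar y$ and among whose types the menu inequalities hold.

Redefine $(x,p)$ outside $\V_0$ by giving each type her lexicographically first
best option in the compact closure of
$\{(x(v),p(v)):v\in\V_0\}\cup\{(0,0)\}$. This is a Borel choice, and it makes
$(x,p)$ a menu.

Now consider the following auction. If all reports lie in $\V_0$, allocate by
$y$. If only $v_i$ lies outside $\V_0$, give $x(v_i)$ to buyer $i$ and nothing
to the others. Otherwise allocate nothing. Each buyer $i$ always pays $p(v_i)$.
Every buyer's interim rule is $(x,p)$, so $\BRev\ge n\,\E[p]\ge\Omega$.

Choose $K$ with $\Omega_K\le\BRev+\eps$. We have
\[
-K\,\E\|x-\bar y\|_1=\min_{\|\varphi\|_\infty\le K}
\E\big[\varphi\cdot(\bar y-x)\big].
\]
The set of these $\varphi$ is convex and weakly compact in $L^2(\mu;\R^m)$. The
expression $\E[p+\varphi\cdot(\bar y-x)]$ is affine in the triple, and is
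affine and weakly continuous in $\varphi$. The minimax theorem \citep{fan}
therefore gives a bounded Borel $\varphi$ with
\[
n\,\E[p-\varphi\cdot x]+n\,\E[\varphi\cdot\bar y]\le\BRev+\eps
\qquad\text{on }\mathcal T.
\]
Let $A\ge0$ be the supremum of $\E[p-\varphi\cdot x]$ over all menus.
Restricting to nonnegative payments does not change it. Let
$Z=\sum_j\E\max_i\varphi^j(v_i)^+$. Take $y$ to give each item to a buyer with
the highest positive $\varphi^j$, breaking ties uniformly. Because
$\mathcal T$ contains the doubles of menus, we get $2nA+Z\le\BRev+\eps$.

Applying the definition of $A$ to the interim menus of any Bayesian auction
gives $\BRev\le nA+Z$. Hence $nA\le\eps$ and $Z\le\BRev+\eps$. The
coordinatewise positive part of $\varphi$ satisfies \eqref{eq:V1} and
\eqref{eq:V2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The expected profit of $M$ over $s\sim\mu^S$, at the value $v^k=w(\theta)$, is
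$\Gamma^S(c)+f(\theta)$, where
\[
f(\theta)=(w(\theta)-c^k)X(\theta)-L(\theta)\le1.
\]
Put $I(\theta)=\int_0^\theta f$. Then
$I(1)=\prof(M;c)-\Gamma^S(c)=G^k(c^k)-R\ge-R$.

Fix $\theta\in(0,1]$ and let $t=w(\theta)$. To \emph{upgrade} an option is to
raise its allocation of item $k$ to $1$, at a charge of $t$ per added unit.
Modify $M$ as follows.
\begin{itemize}
\item A type $(s,z)$ with $z<t$ keeps her option.
\item A type $(s,z)$ with $z>t$ gets the upgraded option of $(s,t)$.
\item A type $(s,t)$ gets a mixture of her option and its upgrade. The weight
does not depend on $s$, and is chosen so that the total probability of an
upgrade is $\theta$. This is possible by \eqref{eq:quantile}.
\end{itemize}
A type with $z\le t$ keeps her utility and gains nothing from any upgrade. A
type with $z>t$ obtains $u(s,t)+z-t$. No option gives her more, since every
option, upgraded or not, gives $(s,t)$ at most $u(s,t)$. So the modification is
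a menu. By \eqref{eq:short}, its profit exceeds that of $M$ by at most $R$:
\[
\theta\big[f(\theta)+(w(\theta)-c^k)(1-X(\theta))\big]-I(\theta)\le R.
\]
The function $J(\theta)=(I(\theta)+R)/\theta$ is locally absolutely continuous
on $(0,1]$. The last inequality says that almost everywhere
\begin{equation}\label{eq:ode}
J'(\theta)\le-\frac{(w(\theta)-c^k)(1-X(\theta))}\theta.
\end{equation}

We claim that $J\ge0$. Let $\theta_0=\Pr[v^k>c^k]$. On $(\theta_0,1]$ we have
$w\le c^k$, and hence $f\le0$. So $I(\theta)\ge I(1)\ge-R$ for
$\theta\ge\theta_0$. On $(0,\theta_0)$ we have $w>c^k$, so $J$ is nonincreasing
there by \eqref{eq:ode}. Thus $J\ge J(\theta_0)\ge0$ on that interval too.

Now $J(b)\ge0$ and $0\le X\le1$ give \eqref{eq:tailA}. Integrating
\eqref{eq:ode} bounds the left side of \eqref{eq:tailB} by
$J(a)-J(b)\le J(a)\le1+R/a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bundle}]
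Sell the items other than $j$ and $k$ at their optimal posted prices. Fix
$0<\eta\le\min_e(b^e-a^e)$ and put $\lambda^e=\eta/(b^e-a^e)$. For
$e\in\{j,k\}$, let $e'$ be the other item of the pair. Besides the empty
option, offer
\begin{itemize}
\item each item $e$ alone, at price $b^e$;
\item both items, at price $b^j+b^k-\eta$;
\item for each $e$, the option $O^e$: all of item $e'$ and a fraction
$\lambda^e$ of item $e$, at price $b^{e'}+\lambda^ea^e$.
\end{itemize}
Every option has nonnegative profit. A buyer's utility from the pair minus her
utility from $O^e$ equals $(1-\lambda^e)(v^e-b^e)$. We assign each type a best
option and compare the profit with that of the posted prices $b^j,b^k$.

If both values reach these prices, the pair is a best option, and the profit
falls by $\eta$.

If $v^{e'}\ge b^{e'}$ and $v^e<b^e$, then $O^e$ is at least as good as the
pair, which is at least as good as $O^{e'}$. So $O^e$ is a best option when
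$v^e\ge a^e$, and the profit rises by $\lambda^e(a^e-c^e)$. When $v^e<a^e$,
item $e'$ alone is a best option, and the profit is unchanged.

If both values are below the prices, the posted prices earned nothing, so the
profit does not fall.

The expected change is at least
$\eta\,D^j(b^j)D^k(b^k)(\rho^j+\rho^k-1)>0$.
\end{proof}

\section{Future Work}\label{sec:future}

Neither identical buyers nor independence across items can simply be dropped
from Theorem~\ref{thm:main}. Take $n=m=2$.
\begin{itemize}
\item Let one buyer value nothing, and let the other have independent values
uniform on $\{1,2\}$. Pricing the bundle at $3$ shows that
$\BRev=\DRev\ge9/4>2=\SRev$.
\item Let each buyer independently have type $(1,2)$ or $(2,1)$, with equal
probabilities. Give each item to a highest bidder, split ties evenly, and
charge the reported value. This is DSIC and ex-post IR, and it extracts the
whole optimal welfare. Hence $\BRev=\DRev=7/2>3=\SRev$.
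\end{itemize}

We leave three questions open. Does Theorem~\ref{thm:main} hold for unbounded
values with finite means? Does (i)$\Leftrightarrow$(ii) hold for non-identical
buyers with a common finite support? Does $\DRev=\SRev$ imply $\BRev=\SRev$
beyond finite supports? The last implication is the one part of
Corollary~\ref{cor:finite} that we have not extended to all bounded
distributions.

\end{document}
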